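# Global Stability of Quadratic and Polynomial Networks under Small Disturbances: Classification, Decidability, and Lyapunov Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines all discrete-time polynomial systems whose trajectories remain bounded under sufficiently small additive disturbances. The class considered includes every feedback loop of a quadratic neural network with a polynomial controller. In suitable linear coordinates such a system is a chain of irreducible blocks. Either every block has an exact finite-dimensional linear lift, by polynomials of degree at most $r^r$ for a block of dimension $r$, or arbitrarily small disturbances cause doubly exponential escape. It follows that boundedness under small disturbances already forces a unique globally stable equilibrium. This property is decidable, although its continuous-time counterpart is not, and it always has an explicit Lyapunov certificate computed from linear matrix inequalities. Controller synthesis for a fixed architecture is therefore decidable. For disturbances of arbitrary size and a constant input matrix, a quadratic plant that can be stabilized by any polynomial state feedback can be stabilized by a quadratic neural network.

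## I. Introduction

Since the work of Lyapunov in 1892 it has been known that, outside critical cases, the eigenvalues of one matrix decide local stability. No comparable test is available for global stability, which is a serious obstacle when a model or a controller is learned from data. Quadratic neural networks (QNN) are a natural place to look for one, because they are trained by a convex program [1] and their outputs are polynomials. Rodrigues and Givigi [2] used them to identify discrete-time systems, and gave sum of squares conditions for designing a controller together with a quadratic Lyapunov function.

Those conditions are only sufficient. A polynomial map that never increases a positive definite quadratic function must be affine, and the stabilizing controllers in the examples of [2] cancel the nonlinearity of the plant exactly. This raises three questions. Which polynomial loops are globally stable? How much cancellation does stability itself require? Can a certificate always be found?

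The known answers to questions of this kind are mostly negative. Global stability is undecidable for discrete-time saturated linear systems [3]. For homogeneous polynomial vector fields, Lyapunov stability [4] and global asymptotic stability [5] were recently shown to be undecidable. Stability under small disturbances is then undecidable too, since an asymptotically stable homogeneous field has a homogeneous Lyapunov function [6] and so tolerates additive disturbances. Positivity along an orbit of a polynomial map is undecidable [7], and polynomial Lyapunov functions need not exist [8].

On the structural side, Sontag [9] showed that finitely realizable input-output maps of bounded degree have state-affine realizations, but bounded degree is a hypothesis there. Escape to infinity is well understood for undisturbed polynomial maps of the plane [10], [11], and divergence of learned polynomial models has been observed in experiments [12].

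This paper answers the three questions, in every dimension and degree, for systems with a small disturbance on each state. The main result is Theorem 3: global stability equals local stability plus a finite test on degrees, and mere boundedness implies both. The key step is Lemma 4, which shows that disturbances limit the cancellation inside any polynomial to a factor $r$ in the exponent. Its proof adapts the classical fact that a form vanishing to high order on a variety vanishes on its secant varieties [13]. The use of orders of growth at infinity follows [11], and the lifts are observation spaces in the sense of [9].

Section II defines the degree test, and Section III proves escape when it fails. Section IV contains the classification and the Lyapunov function. Section V treats controller synthesis, and is followed by examples and conclusions.

## II. Polynomial Networks and Their Blocks

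Let $F:\mathbb R^n\to\mathbb R^n$ be a polynomial map with real coefficients, and consider
$$x(t+1)=F(x(t))+w(t).\tag{1}$$
Errors that enter polynomially elsewhere, for instance in sensors, actuators or weights, can be included as extra states $v(t+1)=0+w_v(t)$. A *$\delta$-trajectory* is a solution of (1) with $|w(t)|\le\delta$ for all $t$. A matrix is *Schur* if its eigenvalues lie in the open unit disc. Positive constants $c,C$ may change from line to line.

**Definition 1.** The map $F$ is *robustly bounded* if, for some $\delta>0$, every $\delta$-trajectory is bounded. It is *robustly stable* if there are $x^*$, $\delta>0$, $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K$ such that every $\delta$-trajectory satisfies
$$|x(t)-x^*|\le\beta(|x(0)-x^*|,t)+\sigma\big(\sup\nolimits_s|w(s)|\big).\tag{2}$$
If (2) holds for all bounded disturbances, the system is *input-to-state stable* (ISS).

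Robust stability is also called ISS with respect to small inputs [14]. The first two lemmas are standard.

**Lemma 1** [15]. A continuous semialgebraic function on $\mathbb R^r$ has minimizers $y(\tau)$ on the spheres $|y|=\tau$ that depend semialgebraically on $\tau$. For large $\tau$ they are given by convergent Puiseux series in $1/\tau$. A real polynomial has finitely many critical values. $\square$

**Lemma 2** [16]. Let $W$ be continuous, positive definite about $x^*$ and radially unbounded. If
$$W(F(x)+w)-W(x)\le-c\log(1+|x-x^*|^2)+C|w|^2\tag{3}$$
for all $x$ and all $|w|\le\delta$, then $F$ is robustly stable. $\square$

Choose a maximal chain of subspaces $\mathbb R^n=S_0\supsetneq\dots\supsetneq S_q=\{0\}$ that are invariant under $DF(x)$ for every $x$. Take linear coordinates $x=(x_1,\dots,x_q)$, $x_i\in\mathbb R^{r_i}$, with $S_i=\{x_1=\dots=x_i=0\}$. Then (1) becomes
$$x_i(t+1)=G_i(z_i(t),x_i(t))+w_i(t),\qquad z_i=(x_1,\dots,x_{i-1}).\tag{4}$$
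When one *block* is fixed we write $G(z,y)$, with $y\in\mathbb R^r$. By maximality each block is *irreducible*: the matrices $D_yG(z,y)$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^r$. Passing to annihilators, the same holds for their action on row vectors.

For free real parameters $\theta=(v_0,\zeta_0,v_1,\zeta_1,\dots)$ define
$$Y_0(y,\theta)=y+v_0,\qquad Y_{j+1}(y,\theta)=G(\zeta_j,Y_j(y,\theta))+v_{j+1}.\tag{5}$$
Let $\mathcal H_k$ be the space of polynomials in $y$ spanned by $1$ and the components of $Y_j(\cdot,\theta)$, for $j\le k$ and all $\theta$. Restricting $\theta$ to the unit cube gives the same span. Each $\mathcal H_k$ is finite-dimensional and translation invariant, and
$$\mathcal H_{k+1}=\mathcal H_0+\operatorname{span}\{h(G(\zeta,y+v)):h\in\mathcal H_k,\ \zeta,\ v\}.$$
Hence $h\circ Y_j(\cdot,\theta)\in\mathcal H_{k+j}$ for $h\in\mathcal H_k$, and the sequence $\mathcal H_k$ is constant as soon as two consecutive terms agree. Put $\mathcal H=\bigcup_k\mathcal H_k$.

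**Definition 2.** A block of dimension $r$ *passes the degree test* if every element of $\mathcal H$ has degree at most $r^r$.

By counting dimensions, it is enough to check that $\deg_yY_j\le r^r$ for $j\le\binom{r^r+r}{r}$.

**Lemma 3.** Suppose a block passes the test. Let $1$ and the entries of a vector $\psi(y)$ form a basis of $\mathcal H$, the first $r$ entries being $y$. Then
$$\psi(G(z,y)+w)=\mathcal A(z,w)\psi(y)+b(z,w)\tag{6}$$
with polynomial $\mathcal A$ and $b$. If the first $i$ blocks pass, every $\delta$-trajectory satisfies
$$\log(2+|x_i(t)|)\le C(1+t)^i,\tag{7}$$
where $C$ depends only on $F$, $\delta$ and a bound on $x_1(0),\dots,x_i(0)$.

*Proof.* For each $(z,w)$ the entries on the left of (6) belong to $\mathcal H$, and their coordinates in the basis are polynomials in $(z,w)$. By (6), one step increases $\log(2+|\psi|)$ by at most $C\log(2+|z(t)|)$. Induction on $i$ gives (7). $\square$

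## III. Escape under Small Disturbances

### A. Orders of Growth

Fix a block and a Puiseux curve $y(\tau)$ with $|y(\tau)|=\tau\to\infty$. For a polynomial $h$, the expression $h(Y_j(y(\tau),\theta))$ is a Puiseux series whose coefficients are polynomials in $\theta$. Let $\nu_j(h)$ be the largest exponent of $\tau$ whose coefficient is not the zero polynomial, or $-\infty$ if there is none. Nonzero constants have order $0$, and
$$\nu_j(h+g)\le\max\{\nu_j(h),\nu_j(g)\},\tag{8}$$
$$\nu_j(\partial h/\partial y_i)\le\nu_j(h),\tag{9}$$
$$\nu_j(h\circ G(z,\cdot))\le\nu_{j+1}(h)\quad\text{for every real }z.\tag{10}$$
Inequality (9) follows by differentiating $h(Y_j)$ with respect to $v_j$. This is where the disturbance is used. Inequality (10) follows by setting $\zeta_j=z$ and $v_{j+1}=0$. Repeated use of (9) gives $\nu_j(h)\ge0$ for $h\ne0$.

Let $\nu=\max_{j\in J}\nu_j$ for a finite nonempty set $J$. By (8), the sets of linear forms $\{\ell:\nu(\ell)\le a\}$ are nested subspaces. There is therefore an *adapted basis* $\eta_1,\dots,\eta_r$ of linear forms, with weights $a_i=\nu(\eta_i)\ge0$, such that
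$$\nu\Big(\sum_ic_i\eta_i\Big)=\max\{a_i:c_i\ne0\}.\tag{11}$$
Write $\deg_ah$ for the weighted degree of $h$ in the variables $\eta_i$.

**Lemma 4.** Every nonzero polynomial $h$ satisfies $\nu(h)\ge\deg_a(h)/r$.

*Proof.* Put $\Delta=\deg_ah$. We may assume $\Delta>0$. Let $H$ be the part of $h$ of weighted degree $\Delta$. If $H$ depends on a variable of weight zero, differentiate $h$ with respect to that variable. This preserves $\Delta$ and does not increase $\nu(h)$. We may thus assume that $H\ne0$ depends only on the variables of positive weight, say $\eta_1,\dots,\eta_m$.

Suppose that $\nu(h)<\Delta/r$. For $j\in J$ and $i\le m$, let $\xi^j_i(\theta)$ be the coefficient of $\tau^{a_i}$ in $\eta_i(Y_j(y(\tau),\theta))$. Define
$$Z=\big\{(s^{a_1}\xi^j_1(\theta),\dots,s^{a_m}\xi^j_m(\theta)):s>0,\ j\in J,\ \theta\text{ real}\big\}\subset\mathbb R^m.$$
Let $\alpha$ be a multi-index in $\eta_1,\dots,\eta_m$, and put $d=\Delta-\sum_ia_i\alpha_i$. The coefficient of $\tau^d$ in $(\partial^\alpha h)(Y_j)$ is $(\partial^\alpha H)(\xi^j(\theta))$. By (9) it vanishes when $d\ge\Delta/r$. Weighted homogeneity then gives
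$$\partial^\alpha H=0\ \text{ on }Z\quad\text{whenever}\quad\Delta-\sum_ia_i\alpha_i\ge\Delta/r.\tag{12}$$

We claim that $H$ vanishes on the sum $Z+\dots+Z$ of $m$ copies of $Z$. Group the monomials of $H(\omega^1+\dots+\omega^m)$ according to their weighted degrees $d_1,\dots,d_m$ in the vectors $\omega^1,\dots,\omega^m$. These add up to $\Delta$, so each group has some $d_l\ge\Delta/m\ge\Delta/r$. By Taylor expansion about $\omega^l$, that group is a combination of the derivatives $\partial^\alpha H(\omega^l)$ with $\Delta-\sum_ia_i\alpha_i=d_l$, with coefficients that are polynomials in the other vectors. It vanishes on $Z^m$ by (12), which proves the claim.

The curves in $Z$ obtained by varying $s$ have velocities $(a_is^{a_i-1}\xi^j_i(\theta))_{i\le m}$. These velocities span $\mathbb R^m$. Indeed, suppose $(c_1,\dots,c_m)$ is orthogonal to all of them. Distinct powers of $s$ are linearly independent, so for each $a>0$ we have $\sum_{a_i=a}c_i\xi^j_i(\theta)=0$ for all $j\in J$ and all $\theta$. This says that $\nu(\sum_{a_i=a}c_i\eta_i)<a$, and (11) forces these $c_i$ to vanish.

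Choose $m$ curves, with a point on each, at which the velocities are independent. By the inverse function theorem the sum of these curves contains an open set. Hence $H=0$, a contradiction. $\square$

### B. Expansion and Escape

**Theorem 1.** If an irreducible block fails the degree test, there are an integer $T\ge1$ and a number $\gamma>1$ with the following property. For every sufficiently large $y$ there are $j\le T$ and $\theta$ in the unit cube such that $|Y_j(y,\theta)|\ge|y|^\gamma$.

*Proof.* Choose $p\in\mathcal H_k$ of degree $D>r^r$ and set $T=k+r-1$. Let $N(y)$ be the maximum of $|Y_j(y,\theta)|$ over $j\le T$ and $\theta$ in the unit cube. This function is continuous, semialgebraic and at least $1$. By the definition of $\mathcal H_T$,
$$|h(y)|\le C_hN(y)\qquad\text{for each }h\in\mathcal H_T.\tag{13}$$
Let $y(\tau)$ minimize $N$ on the sphere of radius $\tau$, as in Lemma 1, and define the $\nu_j$ along this curve.

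Let $\ell$ be a linear form, viewed as a row vector, and let $M=D_yG(z,\bar y)$ at any real point. We first show that
$$\nu_j(\ell M)\le r\,\nu_{j+1}(\ell).\tag{14}$$
Assume $\ell M\ne0$, put $h=\ell\circ G(z,\cdot)$, and use a basis adapted to $\nu_j$. Then $\ell M=\sum_i(\partial h/\partial\eta_i)(\bar y)\,\eta_i$. Any $\eta_i$ with a nonzero coefficient occurs in $h$, so $a_i\le\deg_ah$. By (11), Lemma 4 and (10),
$$\nu_j(\ell M)\le\deg_ah\le r\nu_j(h)\le r\nu_{j+1}(\ell).$$

Now let $\ell\ne0$, and consider the span of the products $\ell M_1\cdots M_j$ of length at most $i$, where the factors are Jacobians of the block. This span grows strictly with $i$ until it is invariant. By irreducibility it contains all linear forms when $i=r-1$. Some coordinate has $\nu_0=1$, so by (8) one of these products has $\nu_0\ge1$. Iterating (14) gives $1\le r^j\nu_j(\ell)$ for some $j\le r-1$.

Thus all weights of $\nu=\max_{0\le j<r}\nu_j$ are at least $r^{1-r}$. A second application of Lemma 4 gives
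$$\nu(p)\ge D/r^r>1.$$
Hence, for some $j<r$ and some real $\theta$, the polynomial $h=p\circ Y_j(\cdot,\theta)\in\mathcal H_T$ satisfies $|h(y(\tau))|\ge c\,\tau^{D/r^r}$ for large $\tau$. By (13) and the choice of $y(\tau)$, we obtain $N(y)\ge c|y|^{D/r^r}$ for all large $y$. Any $\gamma\in(1,D/r^r)$ has the stated property. $\square$

**Theorem 2.** If some block of $F$ fails the degree test, there is $\kappa>1$ such that, for every $\delta>0$, some $\delta$-trajectory satisfies $\log|x(t)|\ge c\kappa^t$ for all large $t$.

*Proof.* Let $y$ be the first block that fails, and let $z$ collect the earlier blocks. Write $x(t)=\hat x(t)+e(t)$, where $\hat x(t)=F(x(t-1))$ and $e(t)=w(t-1)$ for $t\ge1$. At time zero take $\hat z(0)=0$ and $\hat y(0)$ large, and regard $e(0)$ as part of the initial state. Whenever all $|e(t)|\le\delta$, Lemma 3 gives
$$\log(1+|\hat z(t)|)\le C(1+t)^n,\tag{15}$$
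with $C$ independent of $\hat y(0)$.

Given $\hat x(t)$, the vectors $y(t),\dots,y(t+T)$ are polynomials in $e=(e(t),\dots,e(t+T))$. Their degrees are bounded by a number $E$ that does not depend on $\hat x(t)$.

Any $\theta$ in the unit cube is realized by some $e$ with $|e|\le C(1+|\hat z(t)|)$. To see this, give $e(t+j)$ the $y$-component $v_j$ and, for $j<T$, the $z$-component that makes $z(t+j)=\zeta_j$. Then $y(t+j)=Y_j(\hat y(t),\theta)$.

The maximum of a polynomial of degree at most $E$ on a ball of radius $R\ge1$ is at most $C_\delta R^E$ times its maximum on the ball of radius $\delta$. So, if $\hat y(t)$ is large, Theorem 1 provides $j\le T$ and $|e|\le\delta$ with
$$|y(t+j)|\ge c\,|\hat y(t)|^\gamma(1+|\hat z(t)|)^{-E}.\tag{16}$$

Fix $1<\gamma'<\gamma$. We construct times $t_k\le Tk$, with $t_0=0$, such that $L_k=\log|\hat y(t_k)|\ge(\gamma')^kL_0$. At time $t_k$, inequalities (15) and (16) give
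$$\log|y(t_k+j)|\ge\gamma L_k-C(1+k)^n\ge\gamma'L_k+1.$$
The last inequality holds for every $k$ once $L_0$ is large enough. For large $L_0$ it also implies that $j\ge1$ and $\log|\hat y(t_k+j)|\ge\gamma'L_k$. Set $t_{k+1}=t_k+j$. Since $\hat x(t_{k+1})$ depends only on the values of $e$ before time $t_{k+1}$, the construction can be repeated.

Finally, one step of (1) multiplies $\log(2+|x|)$ by at most a constant, and $t_{k+1}-t_k\le T$. The bound at the times $t_k$ therefore extends to all large $t$, with $\kappa=(\gamma')^{1/T}$. $\square$

**Remark 1.** By (7) and Theorem 2, the worst-case growth is either at most $\exp(Ct^n)$ or doubly exponential. In particular, whether all blocks pass does not depend on the chain of subspaces chosen.

## IV. Lyapunov Stability

Suppose that every block passes the test and that $F(x^*)=x^*$. Let $A_i=\mathcal A_i(z_i^*,0)$ be the matrix in (6) for block $i$, and consider the linear matrix inequalities
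$$P_i\ge I,\qquad A_i^TP_iA_i-P_i\le-I,\qquad i=1,\dots,q.\tag{17}$$
Put $Q_i=(\psi_i(x_i)-\psi_i(x_i^*))^TP_i(\psi_i(x_i)-\psi_i(x_i^*))$. For constants $\kappa_i>0$ define
$$W_0=0,\qquad U_i=\kappa_iW_{i-1}+\log(1+Q_i),\qquad W_i=U_i+U_i^2.\tag{18}$$

**Theorem 3.** For every polynomial map $F:\mathbb R^n\to\mathbb R^n$ the following statements are equivalent.

(a) $F$ is robustly bounded.

(b) Every block passes the degree test, and $F$ has a fixed point $x^*$ at which $DF(x^*)$ is Schur.

(c) Every block passes the degree test, and $F$ has a fixed point for which (17) is feasible.

(d) Statement (c) holds, and for suitable $\kappa_i$ and $\delta>0$ the function $W=W_q$ satisfies (3).

(e) $F$ is robustly stable.

*Proof.* (a)$\Rightarrow$(b). Every block passes by Theorem 2. We construct $x^*$ one block at a time. Suppose the earlier blocks have a fixed point $z^*$, start them there, and leave them undisturbed. Put $G^*=G(z^*,\cdot)$, so that $\psi\circ G^*=A\psi+b$ by (6).

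Assume that $A$ has an eigenvalue $\mu$ with $|\mu|\ge1$. A left eigenvector gives a nonconstant complex polynomial $\varphi$ with $\varphi\circ G^*=\mu\varphi+c_0$. If $\mu=1$ then $c_0=0$, because undisturbed trajectories are bounded. If $\mu\ne1$, adding a constant to $\varphi$ makes $c_0=0$. In both cases $p=|\varphi|^2$ is a real polynomial that is unbounded above and satisfies $p\circ G^*\ge p$.

Choose $y(0)$ with $p(y(0))$ larger than every critical value of $p$. At each step choose $|w|\le\delta$ to maximize $p(G^*(y(t))+w)$. This trajectory is bounded by (a), so the points $G^*(y(t))$ lie in a compact subset of $\{p\ge p(y(0))\}$. That set contains no critical point, so the continuous function $\max_{|w|\le\delta}p(y+w)-p(y)$ has a positive minimum on it. Hence $p(y(t))\to\infty$, contradicting boundedness.

Therefore $A$ is Schur. Along undisturbed trajectories $\psi(y(t))$ converges, so $y(t)$ converges to a fixed point $y^*$ of $G^*$, and
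$$\psi(y(t))-\psi(y^*)=A^t\big(\psi(y(0))-\psi(y^*)\big).\tag{19}$$
Differentiating the first $r$ rows at $y(0)=y^*$ shows that $DG^*(y^*)^t\to0$. This completes the induction, and all diagonal blocks of $DF(x^*)$ are Schur.

(b)$\Rightarrow$(c). For each block, (19) holds with $A=A_i$, and its left side tends to zero when $y(0)$ is near $y^*$. The vectors $\psi(y(0))-\psi(y^*)$ with $y(0)$ near $y^*$ span the whole space, because $1$ and the entries of $\psi$ are linearly independent. So $A_i$ is Schur and (17) is feasible.

(c)$\Rightarrow$(d). Move $x^*$ to the origin and subtract constants so that $\psi_i(0)=0$. Then $b(0,0)=0$ in (6). We prove by induction on $i$ that $W_i$ satisfies (3) for the first $i$ blocks. Drop the index $i$, and let a superscript $+$ denote the value after one step.

Put $s=|z|^2+|w|^2$. By (6) and (17) there are $\rho\in(0,1)$ and an integer $D$ with
$$Q^+\le\rho Q+Cs(1+s)^D(1+Q).$$
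The number $1-(1-\rho)Q/(1+Q)$ lies in $[\rho,1]$. Hence
$$\log\frac{1+Q^+}{1+Q}\le-(1-\rho)\frac{Q}{1+Q}+C\log(1+|z|^2)+C|w|^2.$$
By the induction hypothesis, for large $\kappa_i$ and small $w$ we get
$$U^+-U\le-2c_1\lambda+C_1|w|^2,\qquad\lambda=\log(1+|z|^2)+\frac{Q}{1+Q}.\tag{20}$$
Note that $W^+-W=(U^+-U)(1+U+U^+)$. There are two cases.

If $C_1|w|^2\le c_1\lambda$, then $W^+-W\le-c_1\lambda(1+U)$. We have $U\ge\log(1+Q)$, $Q\ge|y|^2$ and
$$\big(1+\log(1+Q)\big)\frac{Q}{1+Q}\ge\log(1+Q).$$
Therefore $W^+-W\le-c_1\log(1+|z|^2+|y|^2)$.

Otherwise $\lambda<C_1|w|^2/c_1$, which is at most $1/2$ after decreasing $\delta$. Then $Q\le1$ and $(z,y)$ lies in a fixed compact set, so $U$ and $U^+$ are bounded. By (20), $W^+-W\le C|w|^2$. Also $\log(1+|z|^2+|y|^2)\le2\lambda\le C|w|^2$. Inequality (3) thus holds in both cases.

(d)$\Rightarrow$(e). The function $W_q$ is continuous, positive definite and radially unbounded, so Lemma 2 applies.

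(e)$\Rightarrow$(a) is immediate from (2). $\square$

**Corollary 1.** If a polynomial map has two equilibria, a periodic orbit of period at least two, or any compact set $\Omega=F(\Omega)$ with more than one point, then it has unbounded $\delta$-trajectories for every $\delta>0$.

*Proof.* Otherwise (2) holds by Theorem 3. With $w=0$ it makes $F^t$ converge to $x^*$ uniformly on compact sets, so $\Omega=\{x^*\}$. $\square$

In particular, no polynomial network can reproduce a limit cycle or a chaotic attractor and also be robustly bounded, whatever its training data.

**Corollary 2.** For given $n$ and $d$, the robustly stable maps of degree at most $d$ form a computable semialgebraic set of coefficient vectors. Robust stability and robust boundedness are decidable for maps with real algebraic coefficients.

*Proof.* Irreducibility was not used in the implications from (b) to (e). Hence $F$ is robustly stable if and only if there are block sizes and an invertible linear change of coordinates such that:

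- $F$ has the form (4);
- in each block, $\deg_yY_j\le r^r$ for $j\le\binom{r^r+r}{r}$;
- there are $x^*=F(x^*)$ and $P>0$ with $DF(x^*)^TP\,DF(x^*)<P$.

This is a first-order formula over the reals in the coefficients of $F$. Quantifier elimination [15] gives both claims. $\square$

## V. Controller Synthesis

### A. Small Disturbances

Consider a plant $x(t+1)=f(x(t),u(t))+w(t)$ with polynomial $f$. This includes the QNN models of [2], without the assumption made there that terms quadratic in $u$ vanish.

**Theorem 4.** Let $u=k(x,\vartheta)$ be polynomial in the state $x$ and in a weight vector $\vartheta$, and let $f$ and $k$ have real algebraic coefficients. There is an algorithm that decides whether some $\vartheta$ makes the closed loop robustly stable, and finds one if so. Every such $\vartheta$ has a certificate of the form (17)–(18).

*Proof.* The coefficients of $f(x,k(x,\vartheta))$ are polynomials in $\vartheta$. By Corollary 2 the stabilizing weights form a computable semialgebraic set. One can test it for emptiness and compute a point of it [15]. The certificate is given by Theorem 3. $\square$

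**Remark 2.** The architecture has to be fixed. The scalar plant $f=x^2e(x,u)$, with $u$ a vector, is robustly stabilized by a polynomial $k$ exactly when $e(x,k(x))\equiv0$, because a scalar block of degree at least two fails the test. Denef [17] proved that solvability of such equations in $\mathbb R[x]$, for $e$ with integer coefficients, is undecidable.

### B. Disturbances of Arbitrary Size

Tolerating all bounded disturbances leaves only cascades of linear systems.

**Lemma 5.** System (1) is ISS if and only if every block has the form $G_i(z,y)=M_iy+b_i(z)$ with a constant Schur matrix $M_i$.

*Proof.* Such a system is a cascade of ISS systems and is therefore ISS. Conversely, assume ISS, so that Theorem 3 applies. Any periodic sequence $x(t)$ is a trajectory for the periodic disturbance $w(t)=x(t+1)-F(x(t))$. Keep this disturbance and $z(0)$, and vary $y(0)$ in one block. The components of $y(t)$ lie in the finite-dimensional space $\mathcal H$ and are bounded in $t$ at each $y(0)$. Their coefficients, and hence their derivatives, are then bounded in $t$.

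It follows that every product $D_yG(z^k,y^k)\cdots D_yG(z^1,y^1)$ has bounded powers, so its trace lies in $[-r,r]$. This trace is a polynomial in the points $(z^j,y^j)$ and is therefore constant.

Let $\mathfrak A$ be the unital algebra generated by the Jacobians of the block. We have shown that $D_yG(z,y)-D_yG(0,0)$ belongs to the ideal
$$\mathfrak J=\{N\in\mathfrak A:\operatorname{tr}(NS)=0\text{ for all }S\in\mathfrak A\}.$$
All powers of an element of $\mathfrak J$ have trace zero, so its elements are nilpotent and $\mathfrak J$ is a nilpotent ideal. Then $\mathfrak J\mathbb R^r$ is a proper invariant subspace, and irreducibility gives $\mathfrak J=0$. So $D_yG$ is constant, and it is Schur by Theorem 3. $\square$

Now consider a plant with a constant input matrix,
$$x(t+1)=Ax(t)+\tilde f(x(t))+Bu(t)+w(t),\tag{21}$$
where the polynomial $\tilde f$ has no constant or linear terms. A subspace $\mathcal V$ is a *stabilizability subspace* if, for some $K$, it is invariant under $A+BK$ and the restriction is Schur. Every subspace contains a largest stabilizability subspace, which is computed by linear algebra [18].

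Set $\mathcal V_0=\{0\}$, and let $\mathcal V_{i+1}$ be the largest stabilizability subspace contained in
$$\{v:D\tilde f(x)v\in\mathcal V_i+\operatorname{Im}B\ \text{ for all }x\}.\tag{22}$$
By induction these subspaces increase, and they are constant from step $n$ on. Similar sequences were used for linear systems with multiplicative noise in [19].

**Theorem 5.** Some polynomial state feedback makes (21) ISS about the origin if and only if $\mathcal V_n=\mathbb R^n$. In that case there are constant matrices $K,L$ such that
$$u=Kx+L\tilde f(x)\tag{23}$$
is such a feedback.

*Proof.* Let $u=k(x)$ make the closed loop ISS about the origin, and put $K=Dk(0)$. By Lemma 5 the subspaces $S_j$ of the closed loop are invariant under the Schur matrix $A+BK$, and
$$\big[D\tilde f(x)+B(Dk(x)-K)\big]S_{j-1}\subset S_j.$$
Hence $D\tilde f(x)S_{j-1}\subset S_j+\operatorname{Im}B$. Induction gives $S_{q-i}\subset\mathcal V_i$, so $\mathcal V_n=\mathbb R^n$.

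Conversely, let $\mathcal V_n=\mathbb R^n$. We first construct $K$ such that $A+BK$ is Schur and preserves every $\mathcal V_i$. Suppose $K$ has been defined on $\mathcal V_i$ with these properties, and let $K'$ be a gain for the stabilizability subspace $\mathcal V_{i+1}$. Extend $K$ by $K'$ on a complement of $\mathcal V_i$ in $\mathcal V_{i+1}$. Both $A+BK$ and $B(K'-K)$ then map $\mathcal V_{i+1}$ into itself.

So the restriction of $A+BK$ to $\mathcal V_{i+1}$ is stabilizable by inputs satisfying $Bu\in\mathcal V_{i+1}$. The same holds for its quotient by $\mathcal V_i$. Adding a gain that vanishes on $\mathcal V_i$ and stabilizes this quotient completes the step.

Next choose a basis of $\mathbb R^n$ that contains bases of $\operatorname{Im}B$ and of every $\mathcal V_i$. Let $\Pi$ annihilate the basis vectors in $\operatorname{Im}B$ and fix the others. Then $\Pi=I+BL$ for some $L$, and $\Pi(\mathcal V_i+\operatorname{Im}B)\subset\mathcal V_i$.

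Under (23) the closed loop is $(A+BK)x+\Pi\tilde f(x)$, and $\Pi D\tilde f(x)\mathcal V_{i+1}\subset\mathcal V_i$ by (22). It is a cascade with constant Schur diagonal blocks and is therefore ISS. $\square$

**Remark 3.** If the plant is quadratic, (23) is a quadratic polynomial without constant term. By [2, Theorem 1] it is the output of a QNN with one hidden layer. For such plants, additional layers or polynomial activations of higher degree do not enlarge the class that can be made ISS.

## VI. Examples

**Example 1.** For the plant $x_1^+=x_1^d+x_2$, $x_2^+=u$, with $d\ge2$, put $s=x_1^d+x_2$ and apply the feedback $u=-s^d$. Then $F=(s,-s^d)$ and $F\circ F=0$, so the undisturbed loop reaches the origin in two steps. The Jacobians span all $2\times2$ matrices, so there is a single block and the threshold of the test is $4$.

For $d\ge3$ the degree of $F$ is $d^2>4$. Arbitrarily small disturbances then cause doubly exponential escape.

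For $d=2$, the span of $1,\ x_1,\ x_1^2,\ s,\ x_1s,\ s^2$ contains the coordinates and is invariant under translations and under composition with $F$. The test is passed, with degree exactly $4$, and $DF(0)$ is nilpotent. The loop is robustly stable although it is nonlinear and irreducible. It is not ISS, since $s^+=2w_1s+w_1^2+w_2$. The lifts in Theorem 3 are thus needed, and the bound $r^r$ is attained for $r=2$.

**Example 2.** The discretized quadrotor of [2] is
$$X^+=X+T_sV,\qquad V^+=V-T_s\,d\,V^2+T_s\,g\,u,$$
where $T_s$ is the sampling time, $d$ the drag coefficient and $g$ the gravitational acceleration. In the coordinates $X$ and $\tilde X=X+T_sV$, any polynomial feedback gives $F=(\tilde X,\phi(X,\tilde X))$ for a polynomial $\phi$. We show that the degree test forces $\phi$ to be affine.

If there are two blocks, the first coordinate cannot be a multiple of $X$, so it can be taken as $\tilde X-aX$. Its successor $\phi-a\tilde X$ must have degree at most one.

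If there is one block, then $\det DF=-\partial\phi/\partial X$ is not identically zero. Were it nonconstant, $\det DF^t$ would have degree at least $t$, which contradicts $\deg F^t\le4$. So $\phi=aX+p(\tilde X)$ with $a\ne0$. If $\deg p\ge2$ then $\deg F^t=(\deg p)^t$, which is again impossible.

Every robustly stabilizing polynomial controller of this model, of any degree, therefore equals $(d/g)V^2$ plus an affine function. The exact cancellation found numerically in [2] is necessary.

**Example 3.** The map $F(x)=(x_1/2,\ x_1x_2)$ is a discrete analogue of the example in [8]. It has two scalar blocks that pass the test, and $DF(0)$ is Schur, so (18) gives a global Lyapunov function.

No radially unbounded polynomial Lyapunov function exists. Such a function would grow at least like a positive power of $|x|$, and would give $|F^t(x)|\le C(1+|x|)^N$ uniformly in $t$. But $\deg F^t=t+1$. Polynomial certificates, including the quadratic ones of [2], therefore cannot replace (18).

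## VII. Conclusions

The polynomial systems that tolerate small disturbances globally have been classified. The main consequences and limitations are as follows.

- Boundedness under small disturbances is equivalent to global stability of a single equilibrium. It is decided by a degree test and an eigenvalue test, and it is always certified by the linear matrix inequalities (17).
- The cancellation that a controller must achieve is exactly the one measured by the degree test. When the test fails, an arbitrarily small disturbance produces doubly exponential escape, even if the nominal loop is dead beat.
- Synthesis is decidable for each polynomial architecture. For ISS with a constant input matrix it reduces to linear algebra, and quadratic networks suffice for quadratic plants.
- The degree test is finite but may be expensive. Its complexity, and the best threshold for $r\ge3$, are not determined here.
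- The proofs use a disturbance on every state. They do not classify undisturbed systems or models with exact delay states, and they do not restrict stability on a bounded region.

## References

[1] B. Bartan and M. Pilanci, "Neural spectrahedra and semidefinite lifts: Global convex optimization of polynomial activation neural networks in fully polynomial-time," arXiv:2101.02429, 2021.

[2] L. Rodrigues and S. Givigi, "Analysis and design of quadratic neural networks for regression, classification, and Lyapunov control of dynamical systems," arXiv:2207.13120, 2022.

[3] V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, "The stability of saturated linear dynamical systems is undecidable," *J. Comput. Syst. Sci.*, vol. 62, pp. 442–462, 2001.

[4] M. Korda, "Lyapunov stability of polynomial vector fields is undecidable," arXiv:2609.22058, 2026.

[5] I. O. Shevchenko, J. Liu, and X. Liu, "Global asymptotic stability of homogeneous polynomial vector fields is undecidable," arXiv:2610.12434, 2026.

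[6] L. Rosier, "Homogeneous Lyapunov function for homogeneous continuous vector field," *Syst. Control Lett.*, vol. 19, pp. 467–473, 1992.

[7] M. Moosbrugger, "Positivity is undecidable for polynomial maps," arXiv:2612.22225, 2026.

[8] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. IEEE Conf. Decision and Control*, 2011.

[9] E. D. Sontag, *Polynomial Response Maps*. Springer, 1979. Revised version: arXiv:2609.36423, 2026.

[10] S. Friedland and J. Milnor, "Dynamical properties of plane polynomial automorphisms," *Ergodic Theory Dynam. Systems*, vol. 9, pp. 67–99, 1989.

[11] C. Favre and M. Jonsson, "Dynamical compactifications of $\mathbb C^2$," *Ann. of Math.*, vol. 173, 2011.

[12] Y. Zhang and S. P. Cornelius, "Catch-22s of reservoir computing," *Phys. Rev. Research*, vol. 5, 033213, 2023.

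[13] J. Sidman and S. Sullivant, "Prolongations and computational algebra," *Canad. J. Math.*, vol. 61, pp. 930–949, 2009.

[14] A. Chaillet, D. Angeli, and H. Ito, "Combining iISS and ISS with respect to small inputs: The strong iISS property," *IEEE Trans. Autom. Control*, vol. 59, pp. 2518–2524, 2014.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[16] Z.-P. Jiang and Y. Wang, "Input-to-state stability for discrete-time nonlinear systems," *Automatica*, vol. 37, pp. 857–869, 2001.

[17] J. Denef, "The Diophantine problem for polynomial rings and fields of rational functions," *Trans. Amer. Math. Soc.*, vol. 242, pp. 391–399, 1978.

[18] H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, *Control Theory for Linear Systems*. Springer, 2001.

[19] J. L. Willems and J. C. Willems, "Robust stabilization of uncertain systems," *SIAM J. Control Optim.*, vol. 21, pp. 352–374, 1983.
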